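# Private optimization without paying for slack constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that when $m$ constraints are privatized independently and only the solution is released, the privacy cost need not grow with $m$. Our main result is a composition theorem for arbitrary $\epsilon_0$-differentially private mechanisms with countable ranges. Suppose a solver keeps at most $k$ of their outputs and is unaffected by deleting the others. Suppose also that whenever additional outputs change its answer, at most $r$ of them already do so. For $\epsilon_0\le 1/(23r)$, releasing the kept outputs obeys, up to constants, the advanced composition bound for $r(k+r\ln(2/\delta))$ mechanisms. For all $r\le k$, this is tight up to a constant when $\delta$ is small and the total $\epsilon$ is at most 1. Convex programs in $n$ variables have $r=1$ and $k=n+1$. On a compact domain with a known always-feasible point, we can therefore solve linear programs with a private matrix and right-hand side, never violate a constraint, and add noise that scales with $\sqrt n\log m$ in place of $\sqrt m$.

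## 1 Introduction

Many optimization problems have far more constraints than variables, and almost all of those constraints are slack at the optimum. When the constraints are computed from personal data, the standard privacy analysis nevertheless charges for every one of them.

As an example, consider a grid operator who sets the output of $n$ generators. Each transmission line, under each anticipated failure, imposes a limit that depends on household demand. A single household affects the flow on every line, so it affects all $m$ limits. The published schedule should not reveal that household's consumption, and it must not overload a line.

Muñoz, Syed, Vassilvitskii, and Vitercik [17] gave a simple method for such problems: tighten each constraint by bounded random noise, then call an ordinary solver. The output is always feasible. Their analysis composes the $m$ noise additions, so if one person can move each constraint by $\Delta$, the tightening is $\tilde O(m\Delta/\epsilon)$. Advanced composition [9] improves this to $\tilde O(\sqrt m\Delta/\epsilon)$. Both analyses would allow all $m$ noisy constraints to be published, although the solver discards nearly all of them. This leads to our central question: how much privacy does a solver provide by discarding its input?

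**Our contributions.** We answer this question in terms of two parameters of a solver that is unaffected by deleting discarded inputs. Its *rank* $k$ is the number of inputs it keeps. Its *locality* $r$ is the number of new inputs needed to show that its answer has changed. For such solvers, the worst-case privacy parameter is

$$\epsilon=\Theta\Big(\epsilon_0\big(\sqrt{kr\ln(1/\delta)}+r\ln(1/\delta)\big)\Big),$$

provided this quantity is at most a small constant and $\delta\le(\epsilon_0/100)^2$ (Theorems 3.2 and 5.1). The $m$ mechanisms are black boxes, and $m$ does not appear.

For convex programs, any method that safely privatizes one constraint can thus be applied to all constraints for the price of $O(n+\ln(1/\delta))$ compositions (Theorem 4.2). This covers private matrices and nonlinear convex constraints, two directions raised in [17]. We also treat integer programs with private capacities (Theorem 4.4). There we obtain a square-root bound only when $r$ is small, and a bound linear in $k$ in general.

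**Related research.** Savings of this kind are known for particular selection rules. Liu and Talwar [16] select the best of many private candidates. Qiao et al. [20] analyze one-shot top-$k$ selection with Laplace noise. Cohen and Lyu [7] handle top-$k$ selection for arbitrary mechanisms, as part of a technique that charges a sequential computation only when it hits a target. Pagh et al. [19] treat spanning trees with a specially chosen noise distribution. To our knowledge, no earlier black-box theorem covers linear programming or identifies the role of $r$.

The conference version [18] of [17] calibrates noise to the total $\ell_1$-sensitivity of all constraints, as do Benvenuti et al. [2, 3] for private matrices. In our setting that total can be $m\Delta$. Hsu et al. [13] obtain logarithmic dependence on $m$, but allow violations that grow with the scale of the program. Kaplan et al. [15] study a different model, in which each person contributes a whole constraint.

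Our conditions on solvers come from stable sample compression [4], scenario optimization [5], and violator spaces [11]. The proof uses three ideas from elsewhere. A lower bound on the second derivative of a log-likelihood rules out steep slopes, a principle used by Zou [22] for query release. Our variance bound uses an analogue of the innovations of a Gibbs point process [1]. Our tail bound uses random deletion, in the manner of Clarkson and Shor [6].

## 2 Differential privacy definition

We write $D\sim D'$ when two databases differ in one record. A mechanism $M$ is *$(\epsilon,\delta)$-differentially private* (DP) [8] if $\Pr[M(D)\in V]\le e^\epsilon\Pr[M(D')\in V]+\delta$ for all $D\sim D'$ and all events $V$. We use the following consequence of the work of Kairouz et al. [14].

**Fact 2.1.** *If $M$ is $(\epsilon_0,\delta_0)$-DP and $D\sim D'$, then the laws of $M(D)$ and $M(D')$ are within total variation distance $\delta_0$ of distributions $P$ and $P'$, respectively, with $e^{-\epsilon_0}P\le P'\le e^{\epsilon_0}P$.*

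## 3 Composition through a solver

Let $M_1,\dots,M_m$ be mechanisms with independent randomness. Each $M_i$ takes values in a countable set $\mathcal Z_i$. We tag outputs with their index, so these sets are disjoint. An *instance* is a set with at most one element from each $\mathcal Z_i$, and $M(D)$ denotes the instance $\{M_1(D),\dots,M_m(D)\}$. A *solver* is a data-independent map $S$ that assigns to each instance $H$ a subset $S(H)\subseteq H$.

One might hope that if $|S(H)|\le k$, then releasing $S(M(D))$ costs only $k$ compositions. This is false, because the choice of what to keep can encode any function of the discarded outputs. We need two conditions.

**Definition 3.1.** A solver has *rank* at most $k$ if $|S(H)|\le k$ for all $H$.

1. It is *consistent* if $S(H)\subseteq G\subseteq H$ implies $S(G)=S(H)$.
2. It is *$r$-local*, for an integer $r\ge1$, if whenever $S(B)=B\subseteq H$ and $S(H)\ne B$, there is a set $W\subseteq H\setminus B$ with $|W|\le r$ and $S(B\cup W)\ne B$.

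Top-$k$ selection and maximum-weight matroid bases, with ties broken by index, are consistent and 1-local. Every consistent solver of rank $k$ is $k$-local, as the choice $W=S(H)\setminus B$ shows.

**Theorem 3.2.** *Let $S$ be consistent and $r$-local, and let each $M_i$ be $(\epsilon_0,\delta_0)$-DP with $0<\epsilon_0\le 1/(23r)$. For $k\ge1$ and $\delta\in(0,1/2]$, set*

$$L=\ln\frac2\delta,\qquad \kappa=r(k+rL),\qquad \epsilon=24\,\epsilon_0\sqrt{\kappa L}+26\,\kappa\epsilon_0^2 .$$

*Then for all $D\sim D'$ and every collection $V$ of instances of size at most $k$,*

$$\Pr[S(M(D))\in V]\le e^\epsilon\Pr[S(M(D'))\in V]+\delta+(1+e^\epsilon)m\delta_0 .$$

*Proof sketch.* We interpolate linearly between the output distributions on $D$ and $D'$, and extend the line a little beyond $D$. Fix an answer $B$. Let $\Lambda$ be the expected number of discarded outputs whose resampling would change the answer, given that the answer is $B$.

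Locality implies that the second derivative of $\ln\Pr[S=B]$ along the line is at least $-O(k+r\Lambda)$. Next, if $\Lambda$ is large, then deleting a few inputs at random makes $B$ exponentially more likely. Probabilities sum to one, so $\Lambda=O(k+rL)$ for all but a small mass of answers. Finally, an answer with a large privacy loss and this bound on its second derivative becomes exponentially more likely at the extended end of the line. Such answers also have small mass. The full proof is in Appendix A. □

In the rest of the main text, except in Theorem 5.1, we fix target parameters $\epsilon\in(0,1]$ and $\delta\in(0,1/2]$ and write

$$\epsilon_*(k,r)=\frac{\epsilon}{25\sqrt{r\big(k+r\ln\frac4\delta\big)\ln\frac4\delta}},\qquad \delta_*=\frac{\delta}{8m}.$$

**Corollary 3.3.** *Let $S$ be consistent and $r$-local, and let each $M_i$ be $(\epsilon_*(k,r),\delta_*)$-DP.*

1. *If $S$ has rank at most $k$, then releasing $S(M(D))$ is $(\epsilon,\delta)$-DP.*
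2. *With no assumption on the rank, the following is $(\epsilon,\delta)$-DP: release $S(M(D))$ if it has at most $k$ elements and an independent fair coin lands heads, and release $\bot$ otherwise.*

The second part is useful when the worst-case rank is large but few constraints bind on typical data.

## 4 Programs without constraint violations

### 4.1 Convex programs

We now consider programs of the form

$$\max_{\boldsymbol x\in K}\{g(\boldsymbol x): h_i(\boldsymbol x;D)\le0\text{ for all }i\in[m]\}.$$

As in [17], we assume that some point is feasible for every database.

**Assumption 4.1.** *The set $K\subset\mathbb R^n$ is compact and convex, $g$ is continuous and concave, and both are public. A known point $\boldsymbol x_0\in K$ satisfies the constraints for every $D$.*

A *tightening* of constraint $i$ with *excess* $e_i$ is a mechanism that outputs a convex function $\bar h_i:\mathbb R^n\to\mathbb R$ from a countable set such that, with probability 1,

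$$h_i(\boldsymbol x;D)\le\bar h_i(\boldsymbol x)\le h_i(\boldsymbol x;D)+e_i(\boldsymbol x)\quad\text{for all }\boldsymbol x\in K .$$

Our algorithm runs each tightening once. To avoid degeneracy, it draws independent offsets $\xi_i$ uniformly from $[0,\xi]$, where $\xi>0$ may be arbitrarily small. It then computes the lexicographic maximum of $(-t,g(\boldsymbol x),x_1,\dots,x_n)$ subject to

$$\boldsymbol x\in K,\qquad t\ge0,\qquad \bar h_i(\boldsymbol x)+\xi_i\le t\quad\text{for all }i. \tag{1}$$

It releases $\boldsymbol x$ if $t=0$, and $\boldsymbol x_0$ otherwise.

**Theorem 4.2.** *Suppose Assumption 4.1 holds and each tightening is $(\epsilon_*(n+1,1),\delta_*)$-DP. Then the algorithm is $(\epsilon,\delta)$-DP. With probability 1, its output satisfies every constraint and has objective value at least $g(\boldsymbol y)$ for every $\boldsymbol y\in K$ such that $h_i(\boldsymbol y;D)+e_i(\boldsymbol y)+\xi\le0$ for all $i$.*

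*Proof sketch.* The solver that keeps the constraints tight at the optimum of (1) is consistent and 1-local. For almost all offsets, its rank is at most $n+1$. The full proofs for this section are in Appendix B. □

**Corollary 4.3.** *Suppose Assumption 4.1 holds and the constraints are $\mathbf A(D)\boldsymbol x\le\boldsymbol b(D)$. Suppose each row $(\boldsymbol a_i(D),b_i(D))$ has $\ell_1$-sensitivity at most $\Delta$, where all rows may change at once. There is an $(\epsilon,\delta)$-DP algorithm whose output, with probability 1, is feasible and is at least as good as every $\boldsymbol y\in K$ with*

$$\mathbf A(D)\boldsymbol y+\alpha(1+\|\boldsymbol y\|_1)\mathbf 1\le\boldsymbol b(D),\qquad \alpha=O\!\left(\frac\Delta\epsilon\Big(\sqrt{n\ln\tfrac1\delta}+\ln\tfrac1\delta\Big)\ln\frac{mn}\delta\right).$$

*If $\mathbf A$ is public, the term $\|\boldsymbol y\|_1$ can be dropped.*

No algorithm can avoid the factor $\sqrt n$. Maximizing $\sum_ix_i$ subject to $x_i\le b_i(D)$ with margin $\alpha$ estimates $n$ counts with average error at most $\alpha$. For constant $\epsilon$ and $\delta=n^{-2}$, this requires $\alpha=\Omega(\sqrt n)$ [21].

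### 4.2 Integer programs

Let $X\subset\mathbb Z_{\ge0}^m$ be a finite public set that contains $\mathbf 0$ and whose members have at most $k$ nonzero entries. We maximize a public function $g$ over $X$ subject to private capacities $\boldsymbol x\le\boldsymbol b(D)$, where $\boldsymbol b(D)\ge\mathbf 0$.

Fix a total order $\succ$ on $X$ that refines $g$. The *exchange number* is the least $r\ge1$ with the following property. Whenever $\boldsymbol y\succ\boldsymbol x$, some $\boldsymbol x'\in X$ satisfies $\boldsymbol x'\succ\boldsymbol x$, $\boldsymbol x'\le\max(\boldsymbol x,\boldsymbol y)$, and $|\operatorname{supp}\boldsymbol x'\setminus\operatorname{supp}\boldsymbol x|\le r$. In words, an improving step needs at most $r$ new variables. Taking $\boldsymbol x'=\boldsymbol y$ shows that $r\le k$.

**Theorem 4.4.** *Suppose $\boldsymbol b(D)$ has $\ell_\infty$-sensitivity $\Delta$ and the exchange number is $r$. There is an $(\epsilon,\delta)$-DP algorithm that makes one call to an exact optimizer for $\succ$. With probability 1, its output satisfies $\boldsymbol x\le\boldsymbol b(D)$ and is at least as good as every $\boldsymbol y\in X$ with*

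$$\boldsymbol y\le\max(\boldsymbol b(D)-\alpha\mathbf 1,\mathbf 0),\qquad \alpha=O\!\left(\frac\Delta\epsilon\Big(\sqrt{kr\ln\tfrac1\delta}+r\ln\tfrac1\delta\Big)\ln\frac m\delta\right).$$

## 5 Lower bound

Both terms in our bound are necessary, for every rank and locality. In particular, consistency alone does not give square-root composition.

**Theorem 5.1.** *Let $1\le r\le k$, $0<\epsilon_0\le1$, and $0<\delta\le(\epsilon_0/100)^2$. For some $m$, there are $(\epsilon_0,0)$-DP mechanisms with binary outputs and a consistent $r$-local solver of rank at most $k$ such that releasing $S(M(D))$ is not $(\epsilon,\delta)$-DP for*

$$\epsilon=\frac{\epsilon_0}{100}\Big(\sqrt{kr\ln\tfrac1\delta}+r\ln\tfrac1\delta\Big).$$

*Proof sketch.* We arrange the mechanisms in groups of $r$ and keep the first $\lfloor k/r\rfloor$ groups whose outputs all equal 1. One record multiplies a group's success probability by $e^{r\epsilon_0}$. The position of the last kept group is approximately Gamma distributed, and its upper tail gives both terms. The full proof is in Appendix C. □

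## 6 Conclusion

We determined the worst-case privacy cost of passing many private outputs through a consistent solver, in terms of its rank and locality. For convex programs, the perturb-and-solve method is far more private than ordinary composition suggests. We have not optimized the constants. Theorem 5.1 limits only black-box composition, and we leave open whether a different mechanism achieves margin $\tilde O(\sqrt k\,\Delta/\epsilon)$ for every integer program in Section 4.2.

## A Omitted proofs from Section 3 about composition

Fix $D\sim D'$. By Fact 2.1, we may replace the laws of $M_i(D)$ and $M_i(D')$ by distributions $P_i$ and $P_i'$ with $e^{-\epsilon_0}P_i\le P_i'\le e^{\epsilon_0}P_i$. This changes each product law by at most $m\delta_0$ in total variation, which accounts for the term $(1+e^\epsilon)m\delta_0$. We discard all outputs of probability zero.

Let $\sigma=e^{\epsilon_0}-1$ and $\phi_i=(P_i'/P_i-1)/\sigma$. Then $|\phi_i|\le1$ and $\phi_i$ has mean zero under $P_i$. For $|s|<1$, define the probability distribution

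$$P_i^s=(1+s\phi_i)P_i ,$$

so that $P_i^0=P_i$ and $P_i^\sigma=P_i'$. Let $p_s(B)$ be the probability that $S$ returns $B$ when its inputs are drawn independently from $P_1^s,\dots,P_m^s$. We write

$$\mathcal B=\{B:|B|\le k,\ p_0(B)>0\},\qquad \ell_B(s)=\ln\frac{p_s(B)}{p_0(B)},\qquad s_*=\frac1{22r}.$$

The theorem rests on the following lemma, which we prove afterwards.

**Lemma A.1.** *There is a set $\mathcal B_1\subseteq\mathcal B$ with $p_0(\mathcal B_1)\le\delta/2$ such that $\ell_B''(s)\ge-49\kappa$ for all $B\in\mathcal B\setminus\mathcal B_1$ and all $|s|\le s_*$.*

*Proof of Theorem 3.2.* Let $t=\frac1{22}\sqrt{L/\kappa}$. Since $\kappa\ge r^2L$, we have $t\le s_*$. Since $\epsilon_0\le1/(23r)$, we have $\sigma\le1.03\,\epsilon_0\le s_*$.

Let $\mathcal B_2=\{B\in\mathcal B:\ell_B(-t)>L\}$. Then $p_0(\mathcal B_2)\le e^{-L}p_{-t}(\mathcal B_2)\le\delta/2$.

Now take $B\in\mathcal B\setminus(\mathcal B_1\cup\mathcal B_2)$. Lemma A.1 and Taylor's theorem give

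$$\ell_B(s)\ge s\,\ell_B'(0)-\tfrac{49}2\kappa s^2\qquad\text{for }|s|\le s_* .$$

Setting $s=-t$ yields

$$-\ell_B'(0)\le \frac Lt+\frac{49}2\kappa t\le23.2\sqrt{\kappa L}.$$

Setting $s=\sigma$ then yields

$$\ln\frac{p_0(B)}{p_\sigma(B)}\le23.2\,\sigma\sqrt{\kappa L}+\tfrac{49}2\kappa\sigma^2\le\epsilon .$$

Summing over $B\in V$ shows that $p_0(V)\le e^\epsilon p_\sigma(V)+\delta$. □

We now prepare the proof of Lemma A.1. Fix $B\in\mathcal B$. Consistency gives $S(B)=B$. Let $J$ be the set of indices not represented in $B$, and let

$$\mathcal I=\{G: G\text{ is an instance with indices in }J\text{ and }S(B\cup G)=B\}.$$

By consistency, $\mathcal I$ is closed under taking subsets. Let $Z=\{Z_j:j\in J\}$ consist of independent draws $Z_j\sim P_j^s$. Then

$$p_s(B)=Q(s)\prod_{i\notin J}P_i^s(z_i),\qquad Q(s)=\Pr[Z\in\mathcal I], \tag{2}$$

where $z_i$ is the element of $B$ with index $i$. The function $Q$ is a polynomial and is positive for $|s|<1$. We write $Z_{-j}$, $Z_{-ij}$, and $Z_{-T}$ for $Z$ with the indicated indices deleted. In Lemmas A.2 and A.3, $\mathbb E$ and $\operatorname{Var}$ are conditional on $Z\in\mathcal I$.

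Suppose $G\in\mathcal I$ does not use index $j$. We say that $G$ *blocks* $z\in\mathcal Z_j$ if $G\cup\{z\}\notin\mathcal I$. Let $\beta_j(G)$ be the $P_j^s$-probability of the elements blocked by $G$, and let

$$\Lambda(s)=\mathbb E\sum_{j\in J}\beta_j(Z_{-j}).$$

Enlarging $G$ within $\mathcal I$ can only block more elements. By locality, every non-member of $\mathcal I$ contains a non-member of size at most $r$. If $G$ blocks $z$, such a subset of $G\cup\{z\}$ must contain $z$. Therefore:

> $(\star)$ If $G$ blocks $z$, then some subset of $G$ with at most $r-1$ elements blocks $z$.

**Lemma A.2.** *Let $c=22/21$. For $|s|\le s_*$,*

$$|(\ln Q)'(s)|\le2c\,\Lambda(s)\qquad\text{and}\qquad(\ln Q)''(s)\ge-4c^2r\,\Lambda(s).$$

*Proof.* Let $f_j=\partial_s\ln P_j^s=\phi_j/(1+s\phi_j)$. This function has mean zero under $P_j^s$, is bounded by $c$ in absolute value, and satisfies $\partial_sf_j=-f_j^2$. With $F=\sum_jf_j(Z_j)$, differentiation gives

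$$(\ln Q)'=\mathbb E F,\qquad(\ln Q)''=\operatorname{Var}F-\sum_j\mathbb E f_j(Z_j)^2. \tag{3}$$

Define

$$w_j(z,G)=\sum_{z'\in\mathcal Z_j\text{ blocked by }G}P_j^s(z')\big(f_j(z)-f_j(z')\big),$$

and put $w_j=w_j(Z_j,Z_{-j})$ and $\psi_j=f_j(Z_j)-w_j$. Since $f_j$ has mean zero,

$$\psi_j=\sum_{z'\in\mathcal Z_j\text{ not blocked by }Z_{-j}}P_j^s(z')\big(f_j(Z_j)-f_j(z')\big).$$

Thus $|w_j|\le2c\,\beta_j(Z_{-j})$ and $|\psi_j|\le2c$. Given $Z_{-j}$ and $Z\in\mathcal I$, the law of $Z_j$ is $P_j^s$ conditioned on the unblocked elements. By antisymmetry of the summand,

$$\mathbb E[\psi_j\mid Z_{-j}]=0. \tag{4}$$

Hence $\mathbb EF=\sum_j\mathbb Ew_j$, which proves the first inequality.

For the second, let $\Psi=\sum_j\psi_j$, which has mean zero. From $\operatorname{Var}(F-\Psi)\ge0$ we get $\operatorname{Var}F\ge2\,\mathbb E[F\Psi]-\mathbb E\Psi^2$. By (4), $\mathbb E[f_i(Z_i)\psi_j]=0$ for $i\ne j$. Substituting into (3) and completing the square in each $j$ gives

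$$(\ln Q)''\ge-\sum_j\mathbb Ew_j^2-\sum_{i\ne j}\mathbb E[\psi_i\psi_j]. \tag{5}$$

The first sum is at most $4c^2\Lambda$.

For the second sum, note that $f_j(Z_j)-w_j(Z_j,Z_{-ij})$ is a function of $Z_{-i}$, so by (4) it is orthogonal to $\psi_i$. It differs from $\psi_j$ by at most $2c\,(\beta_j(Z_{-j})-\beta_j(Z_{-ij}))$. Therefore

$$|\mathbb E[\psi_i\psi_j]|\le4c^2\,\mathbb E\big[\beta_j(Z_{-j})-\beta_j(Z_{-ij})\big].$$

By $(\star)$, an element blocked by $Z_{-j}$ remains blocked by $Z_{-ij}$ for all but at most $r-1$ indices $i$. So

$$\sum_{i\in J\setminus\{j\}}\big(\beta_j(Z_{-j})-\beta_j(Z_{-ij})\big)\le(r-1)\,\beta_j(Z_{-j}).$$

The second sum in (5) is thus at most $4c^2(r-1)\Lambda$. □

For $\gamma\in(0,1)$, let $T\subseteq J$ contain each index independently with probability $\gamma$, independently of $Z$. Define $Q_\gamma(s)=\Pr[Z_{-T}\in\mathcal I]$.

**Lemma A.3.** *For $|s|<1$, we have $\ln\big(Q_\gamma(s)/Q(s)\big)\ge\gamma(1-\gamma)^{r-1}\Lambda(s)$.*

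*Proof.* First fix $T$, and for $G\in\mathcal I$ with index set $J\setminus T$, let $a(G)=\Pr[Z\in\mathcal I\mid Z_{-T}=G]$. If $Z\in\mathcal I$, then no $Z_j$ with $j\in T$ is blocked by $Z_{-T}$. By independence,

$$a(G)\le\prod_{j\in T}(1-\beta_j(G))\le\exp\Big(-\sum_{j\in T}\beta_j(G)\Big).$$

Given $Z\in\mathcal I$, the event $Z_{-T}=G$ has probability $\Pr[Z_{-T}=G]\,a(G)/Q$. It follows that

$$\mathbb E\exp\Big(\sum_{j\in T}\beta_j(Z_{-T})\Big)\le\frac{\Pr[Z_{-T}\in\mathcal I]}{Q}.$$

Averaging over $T$ and applying Jensen's inequality gives

$$\ln\frac{Q_\gamma}Q\ge\mathbb E\,\mathbb E_T\sum_{j\in T}\beta_j(Z_{-T}).$$

Fix $Z\in\mathcal I$ and an element $z\in\mathcal Z_j$ blocked by $Z_{-j}$. With probability at least $\gamma(1-\gamma)^{r-1}$, the set $T$ contains $j$ and avoids the indices of the blocking subset in $(\star)$. In that case $Z_{-T}$ still blocks $z$. Summing over $j$ and $z$ with weights $P_j^s(z)$ proves the lemma. □

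*Proof of Lemma A.1.* Let $\gamma=1/(4r)$, so that $(1-\gamma)^{r-1}\ge3/4$. For $B\in\mathcal B$ and $|s|\le s_*$, define

$$u_B(s)=\ln\frac{Q_{2\gamma}(0)}{Q(s)}.$$

Since $s_*\le\gamma$, we have $(1-\gamma)P_j^s\ge(1-2\gamma)P_j$ pointwise. We can therefore couple a sample from $P^0$ with deletion rate $2\gamma$ to be a subset of a sample from $P^s$ with deletion rate $\gamma$. As $\mathcal I$ is closed under subsets, $Q_\gamma(s)\le Q_{2\gamma}(0)$. Lemma A.3 now gives

$$0\le\Lambda(s)\le\tfrac{16}3\,r\,u_B(s).$$

By the first part of Lemma A.2, $|u_B'|\le12r\,u_B$. Grönwall's inequality gives $u_B(s)\le e^{12/22}u_B(0)\le2u_B(0)$. By the second part of Lemma A.2,

$$(\ln Q)''(s)\ge-47r^2u_B(0).$$

The logarithm of each of the at most $k$ other factors in (2) has second derivative at least $-c^2\ge-2$. Thus

$$\ell_B''(s)\ge-2k-47r^2u_B(0)\qquad\text{for }|s|\le s_*. \tag{6}$$

It remains to bound $u_B(0)$. Draw all $m$ inputs from $P^0$, delete each independently with probability $2\gamma$, and run $S$. The answer is $B$ with probability

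$$(1-2\gamma)^{|B|}\,Q_{2\gamma}(0)\prod_{i\notin J}P_i(z_i)=(1-2\gamma)^{|B|}\,p_0(B)\,e^{u_B(0)}.$$

These probabilities sum to at most 1, so

$$\sum_{B\in\mathcal B}p_0(B)\,e^{u_B(0)}\le\Big(1-\frac1{2r}\Big)^{-k}\le e^{k/r}.$$

Let $\mathcal B_1=\{B\in\mathcal B:u_B(0)>k/r+L\}$. Markov's inequality gives $p_0(\mathcal B_1)\le e^{-L}=\delta/2$. Outside $\mathcal B_1$, the right side of (6) is at least $-2k-47\kappa\ge-49\kappa$. □

*Proof of Corollary 3.3.* Apply Theorem 3.2 with $\delta/2$ in place of $\delta$, so that $L=\ln(4/\delta)\ge2$. We have $\epsilon_*\le1/(23r)$. The resulting privacy parameter is $\frac{24}{25}\epsilon+\frac{26}{625L}\epsilon^2\le\epsilon$, and the additive term is at most $\delta/2+(1+e)\delta/8\le\delta$. This proves the first part, and also the second part for events that exclude $\bot$.

Suppose an event $V$ includes $\bot$. Let $q$ and $q'$ be the probabilities, on $D$ and $D'$, that $S$ returns a set of size at most $k$ outside $V$. Then $V$ has probabilities $1-q/2$ and $1-q'/2\ge1/2$. Since $q'\le e^\epsilon q+\delta$,

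$$\Big(1-\frac q2\Big)-\Big(1-\frac{q'}2\Big)\le\frac{e^\epsilon-1}2+\delta\le(e^\epsilon-1)\Big(1-\frac{q'}2\Big)+\delta .\qquad\square$$

## B Omitted proofs from Section 4 about constrained programs

*Proof of Theorem 4.2.* Fix the offsets. For an instance $H$, let $\operatorname{opt}(H)$ be the lexicographic optimum of (1) using only the functions in $H$. It exists by compactness and continuity, and it is unique. Let $S(H)$ consist of the functions whose constraints are tight there.

*Consistency.* Let $S(H)\subseteq G\subseteq H$, $u=\operatorname{opt}(H)$, and $v=\operatorname{opt}(G)$. If $v\ne u$, then $v$ is strictly better than $u$. Each coordinate of the lexicographic objective is concave, so $(1-\lambda)u+\lambda v$ is also strictly better than $u$ for $\lambda\in(0,1]$. This point satisfies $G$ by convexity. For small $\lambda$ it satisfies $H\setminus G$ too, since those constraints are slack at $u$. This contradicts the optimality of $u$. Hence $\operatorname{opt}(G)=\operatorname{opt}(H)$ and $S(G)=S(H)$. In particular, the released point is a function of $S(M(D))$.

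*Locality.* Let $S(B)=B\subseteq H$ and $S(H)\ne B$. If every constraint of $H\setminus B$ were slack at $\operatorname{opt}(B)$, we would have $S(H)=B$. So some $z\in H\setminus B$ is tight or violated there. If $S(B\cup\{z\})=B$, the previous paragraph would give $\operatorname{opt}(B\cup\{z\})=\operatorname{opt}(B)$ with $z$ slack, a contradiction. Thus $S$ is 1-local.

*Rank.* Fix $n+2$ possible outputs with distinct indices. If all are tight at one point, their offsets lie in the image of the map $(\boldsymbol x,t)\mapsto(t-\bar h_i(\boldsymbol x))_i$ from $\mathbb R^{n+1}$ to $\mathbb R^{n+2}$. Finite convex functions are locally Lipschitz, so this image has Lebesgue measure zero [10]. There are countably many such choices. Hence the rank is at most $n+1$ for almost all offsets.

Corollary 3.3 gives privacy for almost all offsets. The offsets are independent of the data, so averaging over them preserves privacy.

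If $t=0$, then $h_i(\boldsymbol x;D)\le\bar h_i(\boldsymbol x)\le0$ for all $i$. Otherwise we release the feasible point $\boldsymbol x_0$. Finally, any $\boldsymbol y$ as in the theorem makes $(\boldsymbol y,0)$ feasible for (1), so $t=0$ and $g(\boldsymbol x)\ge g(\boldsymbol y)$. □

The next two proofs use bounded noise, as in [17].

**Lemma B.1.** *Let $\boldsymbol v(D)\in\mathbb R^d$ have $\ell_1$-sensitivity $\Delta$, let $\epsilon_*\le1$, and let $R=\frac\Delta{\epsilon_*}\ln\frac{4d}{\delta_*}$. Adding independent $\mathrm{Laplace}(\Delta/\epsilon_*)$ noise, clipped to $[-R,R]$, to each coordinate is $(\epsilon_*,\delta_*)$-DP.*

*Proof.* Without clipping, the mechanism is $(\epsilon_*,0)$-DP [8]. Clipping changes the output with probability at most $\delta_*/4$, and $1+e^{\epsilon_*}\le4$. □

*Proof of Corollary 4.3.* Apply Lemma B.1 to row $i$ with $d=n+1$ and $\epsilon_*=\epsilon_*(n+1,1)$. Round each coordinate to the nearest multiple of $R$. The result $(\tilde{\boldsymbol a}_i,\tilde b_i)$ lies in a countable set and is within $2R$ of the true row in each coordinate. Therefore

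$$\bar h_i(\boldsymbol x)=\tilde{\boldsymbol a}_i^\top\boldsymbol x-\tilde b_i+2R(1+\|\boldsymbol x\|_1)$$

is a tightening with excess $4R(1+\|\boldsymbol x\|_1)$. Theorem 4.2 with $\xi=R$ gives $\alpha=5R$. If $\mathbf A$ is public, we perturb only $b_i$ and omit the norm term. □

*Proof of Theorem 4.4.* Let $\eta_i$ be the noise of Lemma B.1 with $d=1$ and $\epsilon_*=\epsilon_*(k,r)$. Mechanism $i$ outputs the capacity $\lfloor\max(b_i(D)-R+\eta_i,0)\rfloor$. For an instance $H$, let $\boldsymbol x(H)$ be the best member of $X$ within the capacities in $H$, where a missing index has capacity zero. We release $\boldsymbol x(M(D))$. Since members of $X$ are integral, feasibility and the quality guarantee hold with $\alpha=2R$.

Let $S(H)$ keep the elements indexed by $\operatorname{supp}\boldsymbol x(H)$. Its rank is at most $k$. Deleting other elements shrinks the feasible set but retains $\boldsymbol x(H)$. So $S$ is consistent and determines the output.

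Suppose $S(B)=B\subseteq H$ and $S(H)\ne B$. Then $\boldsymbol x(H)\succ\boldsymbol x(B)$. The exchange property gives a point $\boldsymbol x'\succ\boldsymbol x(B)$ that is feasible for $B\cup W$, where $W\subseteq H\setminus B$ and $|W|\le r$. Hence $\boldsymbol x(B\cup W)$ is better than every point feasible for $B$, so it uses an index of $W$. Thus $S$ is $r$-local, and Corollary 3.3 applies. □

## C Omitted proof from Section 5 about the lower bound

*Proof of Theorem 5.1.* In this appendix, let

$$L=\ln\frac1\delta,\qquad c=\Big\lfloor\frac kr\Big\rfloor,\qquad a=r\epsilon_0,\qquad x=\frac{\sqrt{cL}+L}{32}.$$

Take $N$ ordered groups of $r$ mechanisms. Each mechanism outputs 1 with probability $p$ if the database has even size, and with probability $pe^{\epsilon_0}$ if it has odd size. For small $p$, it is $(\epsilon_0,0)$-DP.

Call a group *full* in an instance if all $r$ of its outputs are present and equal 1. The solver keeps the first $c$ full groups, or all full groups if there are fewer. It is consistent and has rank at most $k$. If $S(B)=B\subseteq H$ and $S(H)\ne B$, then $S(H)$ contains a group outside $B$, and adding that group alone to $B$ changes the answer. So the solver is $r$-local.

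Let $D$ have even size, and let $D'$ add one record. Put $\pi=p^r$, and let $\tau$ be the position of the $c$-th full group. An answer with $c$ groups has probability $\pi^c(1-\pi)^{\tau-c}$ on $D$. On $D'$, the same formula holds with $\pi e^a$ in place of $\pi$. The logarithm of the ratio is

$$-ca+(\tau-c)\ln\frac{1-\pi}{1-\pi e^a}\ \ge\ a\big(\pi(\tau-c)-c\big).$$

Let $E$ be the event that $c$ groups are kept and $\pi(\tau-c)\ge c+x$. Then $\Pr_{D'}[E]\le e^{-ax}\Pr_D[E]$.

As $p\to0$ and $N\pi\to\infty$, $\Pr_D[E]$ tends to $\Pr[\Gamma\ge c+x]$, where $\Gamma$ is Gamma distributed with shape $c$ and scale 1. By Lemma C.1 below, we can choose $p$ and $N$ so that $\Pr_D[E]\ge\delta^{1/4}/5$.

Since $c\ge k/(2r)$, the value of $\epsilon$ in the theorem is at most $ax/2$. Also, $ax/2\ge\epsilon_0/32$. Therefore

$$\Pr_D[E]-e^\epsilon\Pr_{D'}[E]\ge\frac{\delta^{1/4}}5\big(1-e^{-ax/2}\big)\ge\frac{\delta^{1/4}\epsilon_0}{320}>\delta,$$

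where the last step uses $\delta^{3/4}\le\epsilon_0/1000$. □

**Lemma C.1.** *For $c,L\ge1$ and $x=(\sqrt{cL}+L)/32$, we have $\Pr[\Gamma\ge c+x]\ge e^{-L/4}/4$.*

*Proof.* By the log-concave form of Grünbaum's inequality [12], a log-concave random variable is at least its mean with probability at least $1/e$. Together with Chebyshev's inequality, this gives $\Pr[c\le\Gamma\le c+3\sqrt c]\ge1/e-1/9\ge1/4$. With $\theta=x/c$, a change of variables shows that

$$\Pr[\Gamma\ge c+x]=(1+\theta)^c\,\mathbb E\big[e^{-\theta\Gamma}\mathbf 1_{\{\Gamma\ge c\}}\big]\ge\frac14\exp\Big(-c\big(\theta-\ln(1+\theta)\big)-\frac{3x}{\sqrt c}\Big).$$

Considering the cases $L\le c$ and $L>c$ separately gives $c(\theta-\ln(1+\theta))\le\min\{x^2/(2c),x\}\le L/16$. Finally, $3x/\sqrt c\le3L/16$, and the lemma follows. □
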